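\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\FF}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\jet}{\mathbf j}

\title{Recovering Unknown Processes in Nonlinear Advection-Diffusion Equations from Any Unsteady Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when interior data of one solution determine the unknown functions in the equation
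$u_t+\nabla\cdot(\alpha(x)F(u))=\nabla\cdot(\kappa(x)\nabla u)$.
In every dimension, for every nowhere affine smooth flux $F$, every smooth diffusivity $\kappa$ and a generic velocity $\alpha$, we prove that a solution determines $(\alpha,\kappa)$ if and only if it is not a steady state. No initial or boundary condition is involved. Every unsteady solution also determines the equation itself, within any prescribed dictionary of terms whose coefficients are unknown functions of $x$. For polynomial flux and an open dense set of pairs $(\alpha,\kappa)$, we prove a H\"older stability estimate that is uniform over all solutions obeying a smoothness bound. It yields convergence rates for Galerkin and collocation recovery from noisy data.
\end{abstract}

\section{Introduction}

Many methods for learning a governing equation from data are regressions. Candidate terms are evaluated along an observed solution, and their coefficients are fitted to its time derivative \cite{BPK,RBPK,Sch}. The outcome is meaningful only if the candidate terms are independent along that solution. This requirement is most severe when the coefficients are unknown functions of space \cite{RABK,CWX}, because the independence must then be supplied by the time history at each point.

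Chen, Wu and Xiu \cite{CWX} posed this problem for the velocity and the diffusivity of an advection-diffusion equation with a general flux $F$, and designed Galerkin and collocation algorithms for it. In one dimension and for $F(u)=u$, they proved that both functions are unique unless the solution is locally a sum of two separable functions. They left higher dimensions open. They also computed an accurate recovery for the viscous Burgers equation, which their theory does not cover even in one dimension.

Later results are of three kinds. The first gives criteria that must be verified on the observed trajectory \cite{SBBK,Shu}. The second shows that suitable experiments succeed. He, Zhao and Zhong \cite{HZZ} study how the information in one solution of a linear equation depends on its initial data. Yu and Li \cite{YL} show that a comeager set of initial densities identifies a Fokker--Planck equation. Boull\'e, Halikias, Otto and Townsend \cite{BHOT} show that, for an analytic dictionary, either no input or almost every input identifies the coefficients. Such results do not apply to a given experiment whose initial and boundary data cannot be chosen. The third kind restricts the unknowns. Guan et al.\ \cite{Guan} show that a gradient drift and a constant diffusivity are determined by any unsteady probability density observed on all of $\R^d$. This is the closest result known to us. For general linear equations, unsteadiness is not sufficient \cite{YL}.

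We show that it is sufficient when the flux is nonlinear. The contributions are as follows.
\begin{itemize}
\item In any dimension and for a generic velocity, \emph{every} unsteady solution determines the velocity and the diffusivity (Theorem \ref{thm:main}). Steady solutions never do. The separability obstruction of \cite{CWX} cannot occur for an unsteady solution, with any number of terms.
\item The form of the equation need not be known. An unsteady solution satisfies no nontrivial relation $\G(u,\nabla u,\dots;\Gamma(x))=0$ from a prescribed countable list, whatever the functions $\Gamma$ are (Theorem \ref{thm:general}). For polynomial $F$, it therefore solves exactly one polynomial evolution equation with continuous $x$-dependent coefficients, among all orders and degrees. Theorem \ref{thm:general} also covers equations of Korteweg--de Vries and Kuramoto--Sivashinsky type.
\item For polynomial $F$ and an open dense set of coefficients, the recovery is H\"older stable, with $|u_t|$ as the only weight (Theorem \ref{thm:stab}). This gives error bounds for constrained versions of the algorithms of \cite{CWX}.
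\end{itemize}

The proof studies the expressions $F(u)\partial_j\psi$, where $\psi$ solves the adjoint equation, modulo time derivatives. If $u$ satisfies an extra relation, then these expressions generate a small module. If $\alpha$ is generic, then this module is stable under high-frequency perturbations of $\alpha$. In dimension $d\ge2$ each perturbation produces one more factor $F'(u)$, and the module cannot hold all the powers. Dimension one needs the next term of the expansion.

Several tools come from elsewhere. Differential algebra was applied to identifiability in \cite{LG}. The use of differentials in transcendence proofs goes back to \cite{Joh,Ax}, and derivations compatible with a family of functions appear in \cite{Wil}. Linearization is used for generic ordinary differential equations in \cite{DF}. Lemma \ref{lem:tel} is a telescoping identity in the sense of \cite{Zei}. The principle that repeated linearization makes nonlinear inverse problems more tractable is familiar from \cite{KLU}.

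Section \ref{sec:setup} fixes the setting, and Section \ref{sec:uniq} proves uniqueness. Section \ref{sec:num} treats stability and the numerical methods. The examples of Section \ref{sec:ex} show the role of the hypotheses.

\section{Problem Setup}\label{sec:setup}

Let $D\subseteq\R^d$, $d\ge1$, be open and connected, and let $T>0$. Smooth means $C^\infty$. The main model is
\begin{equation}\label{eq:ad}
u_t+\nabla\cdot(\alpha(x)F(u))=\nabla\cdot(\kappa(x)\nabla u),
\end{equation}
where $F:\R\to\R$, $\alpha=(\alpha_1,\dots,\alpha_d)$ and $\kappa>0$ are smooth. The flux is \emph{nowhere affine} if $F''$ vanishes identically on no interval. A solution is \emph{steady} if $u_t\equiv0$. It \emph{determines} $(\alpha,\kappa)$ if it solves \eqref{eq:ad} for no other pair of class $C^1(D)$.

Most of the analysis applies to the wider class
\begin{equation}\label{eq:gen}
u_t+\nabla\cdot(\alpha F(u))=\A u,\qquad \A=\sum_{|\mu|\le m}a_\mu(x)\partial^\mu,\qquad m\ge2 .
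\end{equation}
Here $\partial^\mu$ is a spatial derivative, the $a_\mu$ are smooth, and $\sigma(\xi)=\sum_{|\mu|=m}a_\mu\xi^\mu$ is a nonzero polynomial at each $x$. We always assume one of the following:
\begin{itemize}
\item[(C1)] $d\ge2$;
\item[(C2)] $d=1$ and $\A=\partial_x\kappa\partial_x$;
\item[(C3)] $d=1$, $m\ge3$ and $F$ is a polynomial.
\end{itemize}
Equation \eqref{eq:ad} always falls under (C1) or (C2).

Write $\jet u=(\partial^\mu u)_{|\mu|\le k}$ for the spatial derivatives up to some finite order, and $y=(y_\mu)$ for the corresponding variables, so that $y_0$ stands for $u$. A \emph{dictionary} is a finite list of smooth functions $\theta_1(y),\dots,\theta_P(y)$ whose Taylor series are linearly independent at every $y$ with $F''(y_0)\neq0$. It defines the model
\begin{equation}\label{eq:dict}
u_t=\sum_{i=1}^P\gamma_i(x)\,\theta_i(\jet u),\qquad \Gamma=(\gamma_1,\dots,\gamma_P)\ \text{unknown}.
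\end{equation}
Linearly independent real-analytic functions form a dictionary, and in particular so do distinct monomials. Another dictionary is
\begin{equation}\label{eq:special}
F(u),\qquad F'(u)\partial_ju,\qquad \partial_ju,\qquad \Delta u\qquad(1\le j\le d).
\end{equation}
Indeed, suppose that a combination of these has zero Taylor series at a point where $F''\ne0$. Differentiating with respect to $u$ and $\partial_ju$ shows that the coefficient of $F'(u)\partial_ju$ vanishes. The remaining terms are nonconstant functions of separate variables.

We prescribe a countable collection of dictionaries that includes \eqref{eq:special} and all monomial dictionaries. We then fix a countable family $\FF$ of smooth functions on open subsets of Euclidean spaces, closed under partial differentiation. It must contain $F$, the $a_\mu$, all polynomials with integer coefficients, and the function $(y,\beta)\mapsto\sum_i\beta_i\theta_i(y)$ for each prescribed dictionary. Any further countable set of functions may be included.

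\section{Uniqueness Analysis}\label{sec:uniq}

We first prove an algebraic independence theorem, in Sections \ref{ss:alg}--\ref{ss:ind}. We then transfer it to smooth solutions.

\subsection{Algebraic setting}\label{ss:alg}

Let $K$ be a field of characteristic zero with commuting derivations $\partial_t,\partial_1,\dots,\partial_d$, and let $K_0=\ker\partial_t$. One should think of $K$ as functions of $(t,x)$ and of $K_0$ as functions of $x$. An element of $K$ that is algebraic over $K_0$ lies in $K_0$, as one sees by differentiating its minimal polynomial.

Let $a_\mu,\alpha_j\in K_0$ with $\sigma\ne0$. Let $u,F,F',F'',\dots\in K$ satisfy \eqref{eq:gen}, the chain rule $\partial F^{(k)}=F^{(k+1)}\partial u$ for each of the derivations, and
\begin{equation}\label{eq:nd}
F''u_t\ne0 .
\end{equation}
Then $u$ and $F'$ are transcendental over $K_0$. Also $F\neq0$, since $F_t=F'u_t\ne0$. In this setting (C3) means that $F^{(p)}\ne0=F^{(p+1)}$ for some $p\ge2$. By Taylor's formula, $F$ is then a polynomial of degree $p$ in $u$ over $K_0$.

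Let $\Omega$ be a $K$-vector space on which $\partial_t,\partial_1,\dots,\partial_d$ act as commuting additive maps obeying the Leibniz rule. Let $\dd:K\to\Omega$ be a derivation commuting with them. It plays the role of a first variation. We assume:
\begin{itemize}
\item[(H1)] $\dd a_\mu=0$, and $\dd F^{(k)}=F^{(k+1)}\dd u$ for all $k\geq0$;
\item[(H2)] the elements $\partial^\mu\dd\alpha_j$ are linearly independent over $K$;
\item[(H3)] $\Omega$ is spanned by $\dd K_0$ and the elements $\partial^\mu\dd u$.
\end{itemize}
A \emph{function of $u$} is an element $G$ of the field $\mathbb Q(u,F,F',\dots)$. Its derivative $G':=G_t/u_t$ is again a function of $u$, and $\partial_iG=G'\partial_iu$, $\dd G=G'\dd u$.

Let $\D=K[\partial_1,\dots,\partial_d]$ and $\D_0=K_0[\partial_1,\dots,\partial_d]$ be the rings of spatial differential operators. A dot denotes $\partial_t$ applied to the coefficients, and a star denotes the formal adjoint. The ring $\D$ is a Noetherian domain. Hence it has a skew field $Q$ of left and right fractions, which is flat over $\D$ and to which the dot extends as a derivation \cite{GW}. The linearized operator and its adjoint are
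\[
L=\A-\sum_i\partial_i\circ\alpha_iF',\qquad L^*=\A^*+F'\alpha\cdot\nabla .
\]

Our aim is to rule out a relation
\begin{equation}\label{eq:rel}
R\,\dd u\in K\,\dd K_0,\qquad 0\ne R\in\D ,
\end{equation}
where $K\,\dd K_0$ is the $K$-span of $\dd K_0$. \emph{In Sections \ref{ss:adj} and \ref{ss:osc} we assume that \eqref{eq:rel} holds.}

\subsection{Adjoint equation}\label{ss:adj}

By (H3) and \eqref{eq:rel}, the left $Q$-vector space $Q\otimes_\D\Omega$ is spanned by $\dd K_0$. By (H2) and flatness, $\dd\alpha_1,\dots,\dd\alpha_d$ are independent in it. Complete them to a basis contained in $\dd K_0$. For $f\in K$, let $\ell_j(f)\in Q$ be the coefficient of $\dd\alpha_j$ in $\dd f$. The map $\partial_t$ acts on $Q\otimes_\D\Omega$ by the Leibniz rule and annihilates the basis. Therefore
\begin{equation}\label{eq:ell}
\ell_j(fg)=f\ell_j(g)+g\ell_j(f),\qquad \ell_j(\partial_if)=\partial_i\circ\ell_j(f),\qquad \ell_j(f_t)=\ell_j(f)^{\textstyle\cdot}.
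\end{equation}
Applying $\ell_j$ to \eqref{eq:gen}, we find that $z_j=\ell_j(u)$ satisfies
\begin{equation}\label{eq:z}
\dot z_j=Lz_j-\partial_j\circ F .
\end{equation}

Let $\M=\D\psi$ be the free left $\D$-module on a symbol $\psi$. We make $\psi$ a solution of the adjoint equation by defining
\begin{equation}\label{eq:dt}
\partial_t(Y\psi)=(\dot Y-YL^*)\psi,\qquad Y\in\D .
\end{equation}
This map commutes with $\D_0$, so $\N=\M/\partial_t\M$ is a $\D_0$-module. Brackets denote classes in $\N$. By \eqref{eq:dt}, \emph{the principal symbol of a nonzero element of $\partial_t\M$ is divisible by $\sigma$}. Put
\[
\T=\sum_{j=1}^d\D_0\,[F\partial_j\psi]\subseteq\N,\qquad \mathcal S=\{G\in K:\ [G\partial_1\psi]\in\T\}.
\]

\begin{lemma}\label{lem:tel}
For each $j$ there is a nonzero $p_j\in\D_0$ such that $Z_j:=z_jp_j\in\D$. Moreover, $p_j^*[F\partial_j\psi]=0$.
\end{lemma}

\begin{proof}
The set $I=\{p\in\D: z_jp\in\D\}$ is a nonzero right ideal. If $p\in I$, then by \eqref{eq:z}
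\[
z_j\dot p=(z_jp)^{\textstyle\cdot}-L(z_jp)+\partial_j\circ Fp\in\D ,
\]
so $\dot p\in I$. Choose a nonzero element $p_j=\sum_\mu\partial^\mu\circ c_\mu$ of $I$ with the fewest nonzero $c_\mu$. After right multiplication by an element of $K$, one $c_\mu$ equals $1$. Then $\dot p_j$ has fewer terms, so it vanishes. Thus $p_j\in\D_0$.

Now \eqref{eq:z} gives $\dot Z_j=LZ_j-\partial_j\circ Fp_j$. Taking adjoints, we obtain $p_j^*F\partial_j=\dot Z_j^*-Z_j^*L^*$. This says that $p_j^*(F\partial_j\psi)=\partial_t(Z_j^*\psi)$.
\end{proof}

\begin{lemma}\label{lem:fin}
The space $\mathcal S$ has finite dimension over $K_0$. If $d=1$, then so does $\T$.
\end{lemma}

\begin{proof}
Let $\T_n$ be the $K_0$-span of the classes $\partial^\mu[F\partial_j\psi]$ with $|\mu|\le n$ and $1\le j\le d$. If $p_j$ has order $r_j$, then Lemma \ref{lem:tel} gives, for a constant $c$ and all large $n$,
\[
\dim\T_n\le\sum_j\left(\binom{n+d}{d}-\binom{n-r_j+d}{d}\right)\le c\,n^{d-1}.
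\]
This proves the second claim.

Let $G_1,\dots,G_r\in\mathcal S$ be independent over $K_0$. The homogeneous polynomial $\sigma_1=\sigma/\gcd(\sigma,\xi_1)$ is nonconstant, since $m\ge2$. Choose monomials $\xi^\mu$, $\mu\in B$, that form a basis of $K_0[\xi]/(\sigma_1)$. At least $\binom{n+d-1}{d-1}$ of them have degree at most $n$.

We claim that the classes $\partial^\mu[G_k\partial_1\psi]$, with $\mu\in B$ and $1\le k\le r$, are independent over $K_0$. A nontrivial relation would give an element of $\partial_t\M$ with principal symbol $\xi_1\sum_kG_kq_k(\xi)$, where the $q_k\in K_0[\xi]$ are combinations of the chosen monomials, not all zero. This symbol is divisible by $\sigma$. Since $\sigma\in K_0[\xi]$ and the $G_k$ are independent over $K_0$, each $\xi_1q_k$ is divisible by $\sigma$. Hence $\sigma_1$ divides each $q_k$, and all $q_k$ vanish. This proves the claim.

Choose $n_0$ such that $\T_{n_0}$ contains every $[G_k\partial_1\psi]$. Then $r\binom{n+d-1}{d-1}\le c(n+n_0)^{d-1}$ for large $n$. Therefore $r\le(d-1)!\,c$.
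\end{proof}

\subsection{Oscillatory variations}\label{ss:osc}

We next construct the formal response to the perturbation $e^{\tau\zeta\cdot x}$ of $\alpha_j$, with the exponential factor removed. Let $\tau$ and $\zeta=(\zeta_1,\dots,\zeta_d)$ be indeterminates annihilated by all the derivations. When $d=1$ we simply take $\zeta=1$. For a $K_0$-vector space $V$, let
\[
\widehat V=\big(V\otimes_{K_0}K_0(\zeta)\big)((\tau^{-1}))
\]
be the space of formal Laurent series in $\tau^{-1}$. For an operator $q$, let $\hat q$ be obtained by replacing $\partial_i$ with $\hat\partial_i=\partial_i+\tau\zeta_i$. If $q\neq0$ has order $r$ and principal symbol $q_r$, then $\hat q=\tau^r(q_r(\zeta)+O(\tau^{-1}))$. A Neumann series therefore gives three facts.
\begin{itemize}
\item[(a)] If $V$ is a $\D_0$-module and $0\ne q\in\D_0$, then $\hat q$ is bijective on $\widehat V$.
\item[(b)] If $0\ne q\in\D$, then $\hat q$ is bijective on $W=K(\zeta)((\tau^{-1}))\supseteq\widehat K$. Thus $W$ is a left $Q$-module, and $\partial_t$ obeys the Leibniz rule for this action.
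\item[(c)] The map $\partial_t+\widehat{L^*}$, whose leading term is $\tau^m\sigma(-\zeta)$, is bijective on $\widehat\M$.
\end{itemize}

\begin{lemma}\label{lem:delta}
There are additive maps $\delta_j:K\to\widehat K$ and $\delta_j:\M\to\widehat\M$ that obey the Leibniz rule, commute with $\partial_t$, and satisfy $\delta_j\partial_i=\hat\partial_i\delta_j$. They satisfy $\delta_jK_0\subseteq\widehat{K_0}$, $\delta_ja_\mu=0$, and $\delta_jG=G'\delta_ju$ for functions $G$ of $u$. Furthermore,
\begin{align}
(\hat L-\partial_t)\,\delta_ju&=\hat\partial_jF,\label{eq:du}\\
(\widehat{L^*}+\partial_t)\,\delta_j\psi&=-F'\partial_j\psi-F''(\delta_ju)\,\alpha\cdot\nabla\psi.\label{eq:dpsi}
\end{align}
\end{lemma}

\begin{proof}
For $f\in K$, use (b) to define $\delta_jf=\ell_j(f)\cdot1\in W$. The stated rules on $K$ and \eqref{eq:du} follow from \eqref{eq:ell}, \eqref{eq:z} and (H1). Also $\delta_j\alpha_i$ is $1$ for $i=j$ and $0$ otherwise. The kernel of $\partial_t$ in $K(\zeta)$ is $K_0(\zeta)$, so $\delta_jK_0\subseteq\widehat{K_0}$. By Lemma \ref{lem:tel} and (a), $\delta_ju=\hat Z_j\hat p_j^{-1}1\in\widehat K$. Hence $\delta_jK\subseteq\widehat K$ by (H3).

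Use (c) to define $\delta_j\psi$ by \eqref{eq:dpsi}, and put
\[
\delta_j(f\partial^\mu\psi)=(\delta_jf)\,\partial^\mu\psi+f\,\hat\partial^\mu\delta_j\psi .
\]
This map obeys the Leibniz rule and satisfies $\delta_j\partial_i=\hat\partial_i\delta_j$. Consequently the elements of $\M$ on which $\delta_j\partial_t=\partial_t\delta_j$ form a $\D$-submodule. Equation \eqref{eq:dpsi} states that $\partial_t\delta_j\psi=\delta_j(-L^*\psi)$. So this submodule contains $\psi$, and it equals $\M$.
\end{proof}

Since $\delta_j$ commutes with $\partial_t$, it induces a map $\N\to\widehat\N$.

\begin{lemma}\label{lem:closed}
We have $\delta_j\T\subseteq\widehat\T$.
\end{lemma}

\begin{proof}
Let $e=[F\partial_i\psi]$ and $q=p_i^*=\sum_\mu q_\mu\partial^\mu\in\D_0$. Applying $\delta_j$ to $qe=0$ gives
\[
\hat q\,\delta_je=-\sum_\mu(\delta_jq_\mu)\,\partial^\mu e\in\widehat\T,
\]
because $\delta_jq_\mu\in\widehat{K_0}$. By (a) with $V=\N/\T$, we get $\delta_je\in\widehat\T$. These classes $e$ generate $\T$, so the Leibniz rule completes the proof.
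\end{proof}

\subsection{Independence of the spatial derivatives}\label{ss:ind}

\begin{theorem}\label{thm:alg}
In the setting of Section \ref{ss:alg}, the elements $\partial^\mu\dd u$ are linearly independent over $K$ modulo $K\,\dd K_0$.
\end{theorem}

\begin{proof}
Suppose not. Then \eqref{eq:rel} holds and the preceding lemmas apply. Equations \eqref{eq:du} and \eqref{eq:dpsi} give
\[
\delta_ju=\tau^{1-m}\frac{\zeta_jF}{\sigma(\zeta)}+O(\tau^{-m}),\qquad
\delta_j\psi=-(-1)^m\tau^{-m}\frac{F'\partial_j\psi}{\sigma(\zeta)}+O(\tau^{-m-1}).
\]
Hence, for every function $G$ of $u$,
\begin{equation}\label{eq:lead}
\delta_j(G\partial_i\psi)=\frac{\tau^{1-m}}{\sigma(\zeta)}\Big(\zeta_j\,FG'\partial_i\psi-(-1)^m\zeta_i\,F'G\,\partial_j\psi\Big)+O(\tau^{-m}).
\end{equation}

\emph{Step 1: $d\ge2$.} For $i\ne j$, the elements $\zeta_i/\sigma(\zeta)$ and $\zeta_j/\sigma(\zeta)$ are independent over $K_0$. By Lemma \ref{lem:closed} and \eqref{eq:lead},
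\[
[G\partial_i\psi]\in\T\quad\Longrightarrow\quad[F'G\,\partial_j\psi]\in\T\qquad(i\ne j).
\]
By induction, $[(F')^kF\partial_j\psi]\in\T$ for all $j$ and all $k\geq0$. Since $F'$ is transcendental over $K_0$, this contradicts Lemma \ref{lem:fin}.

In the remaining steps $d=1$. We write $\delta=\delta_1$ and $\chi=\psi_x$. For functions $G$ of $u$, formula \eqref{eq:lead} now gives
\begin{equation}\label{eq:rec}
G\in\mathcal S\quad\Longrightarrow\quad FG'-(-1)^mF'G\in\mathcal S .
\end{equation}

\emph{Step 2: $m$ odd.} Here $F$ is a polynomial of degree $p\ge2$, and $G\mapsto(FG)'$ raises degrees by $p-1$. Starting from $F\in\mathcal S$, we obtain polynomials in $u$ of unbounded degree in $\mathcal S$. This contradicts Lemma \ref{lem:fin}.

\emph{Step 3: the next term for $m$ even.} Now \eqref{eq:rec} sends $F$ to zero, so we expand further. Write $L=a\partial_x^m+b\partial_x^{m-1}+\cdots$. Then
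\begin{align*}
\hat L-\partial_t&=a\tau^m+(ma\partial_x+b)\tau^{m-1}+O(\tau^{m-2}),\\
\widehat{L^*}+\partial_t&=a\tau^m+(ma\partial_x+ma_x-b)\tau^{m-1}+O(\tau^{m-2}).
\end{align*}
Put $\epsilon=1$ if $m=2$ and $\epsilon=0$ otherwise. We solve \eqref{eq:du} and \eqref{eq:dpsi} and use $\delta\chi=(\partial_x+\tau)\delta\psi$. Modulo $O(\tau^{-m-1})$, the result is
\begin{align*}
a\,\delta u&=\tau^{1-m}F+\tau^{-m}\Big((1-m)F_x+\frac{ma_x-b}{a}F\Big),\\
a\,\delta\chi&=-\tau^{1-m}F'\chi+\tau^{-m}\Big((m-1)(F'\chi)_x+\frac{(a_x-b)F'-\epsilon\alpha FF''}{a}\chi\Big).
\end{align*}
Therefore $a\,\delta(F\chi)=\tau^{-m}\nu+O(\tau^{-m-1})$, where
\begin{equation}\label{eq:nu}
\nu=(m-1)\big(FF'\chi_x+(FF''-F'^2)u_x\chi\big)+\frac{((m+1)a_x-2b)FF'-\epsilon\alpha F^2F''}{a}\,\chi .
\end{equation}
By Lemma \ref{lem:closed}, $[\nu]\in\T$.

\emph{Step 4: $m\ge4$ even.} Here $a$ and $b$ are coefficients of $\A$, so $\delta$ annihilates $a$, $a_x$ and $b$. In $\delta\nu$, only $\delta\chi_x$ and $\delta u_x$ contribute at order $\tau^{2-m}$. Thus
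\[
a\,\delta\nu=(m-1)\tau^{2-m}F(FF''-2F'^2)\chi+O(\tau^{1-m}),
\]
and $F(FF''-2F'^2)\in\mathcal S$. This polynomial has degree $3p-2>p$, because $p(p-1)\ne2p^2$. The map $G\mapsto FG'-F'G$ raises every degree greater than $p$ by $p-1$. So \eqref{eq:rec} again contradicts Lemma \ref{lem:fin}.

\emph{Step 5: case (C2).} Here $a=\kappa$, $b=\kappa_x-\alpha F'$ and $\kappa\chi_x=-\psi_t-(\kappa_x+\alpha F')\chi$. Let $J=\kappa u_x-\alpha F$. Then $J_x=u_t$, so $J\ne0$. Formula \eqref{eq:nu} becomes
\[
\kappa\nu=-FF'\psi_t+(FF''-F'^2)J\chi .
\]
The derivation $X=(F/u_t)\partial_t$ of $K$ has kernel $K_0$, and $XG=FG'$ for functions of $u$. Define
\[
\nu_k=-(X^{k+1}F)\,\psi_t-X^{k+2}(1/F)\,J\,F\chi,\qquad k\ge0,
\]
so that $\nu_0=\kappa\nu$. We know that $\delta\psi_t$ and $\delta(F\chi)$ are $O(\tau^{-2})$. The same holds for $\delta J$, since $(\partial_x+\tau)\delta J=\partial_t\delta u$. Also $\kappa\,\delta G=\tau^{-1}XG+O(\tau^{-2})$ for functions of $u$. Hence $\kappa\,\delta\nu_k=\tau^{-1}\nu_{k+1}+O(\tau^{-2})$. By Lemma \ref{lem:closed}, all the classes
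\[
[\nu_k]=\Big[\frac{u_t}{F}\,(X^{k+2}F)\,\psi-JF\,X^{k+2}(1/F)\,\chi\Big]
\]
lie in $\T$. By Lemma \ref{lem:fin} they are linearly dependent over $K_0$. No nonzero element of $\partial_t\M$ has order less than two. So some nonzero polynomial in $X$ with coefficients in $K_0$ annihilates both $F$ and $1/F$.

We finish with the constant-coefficient case of a theorem of Harris and Sibuya \cite{HS}, and include its proof. The Taylor map $f\mapsto\sum_n(X^nf)s^n/n!$ is a $K_0$-algebra homomorphism $K\to K[[s]]$ that turns $X$ into $d/ds$. It sends $F$ and $1/F$ to finite sums $\sum_\lambda P_\lambda(s)e^{\lambda s}$. Here the $\lambda$ are algebraic over $K_0$, and the $P_\lambda$ are polynomials over an algebraic closure of $K$. The product of the two sums is $1$. Choose a total order on the torsion-free additive group generated by the exponents. The series $s^ne^{\lambda s}$ are linearly independent, so the two largest exponents add up to zero, and so do the two smallest. Each sum therefore has one term, and its polynomial factor is constant. Thus $F'=XF/F$ is algebraic over $K_0$, contrary to \eqref{eq:nd}.
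\end{proof}

\subsection{Generic velocity fields}

An \emph{$\FF$-equation} for $w\in\R^N$ is an equation $w_{i_0}=f(w_{i_1},\dots,w_{i_n})$ with $f\in\FF$. For a finite system of such equations, the solutions at which the gradients are independent form a manifold $Y\subseteq\R^N$. Write
\[
j^k\alpha(x)=\big(x,(\partial^\mu\alpha(x))_{|\mu|\le k}\big)\in\R^{N_k}.
\]
If $N\ge N_k$, project $Y$ onto the first $N_k$ coordinates. By Sard's theorem, the critical values of this projection form a countable union of compact null sets. There are countably many systems and values of $k$. We thus obtain countably many compact null sets $E\subset\R^{N_k}$, which we call \emph{exceptional}.

\begin{definition}
A smooth velocity $\alpha$ is \emph{generic} if $\{x\in D: j^k\alpha(x)\in E\}$ has empty interior for every exceptional set $E$.
\end{definition}

This condition depends on $\FF$, but not on any solution or on any competing coefficients.

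\begin{lemma}\label{lem:generic}
The generic velocities form a dense $G_\delta$ subset of $C^\infty(D;\R^d)$. A smooth random field is almost surely generic if $(\partial^\mu\alpha(x))_{|\mu|\le k}$ has a probability density for every $x$ and $k$.
\end{lemma}

\begin{proof}
Fix $E$ and a ball $B\subset D$ with rational center and radius. The condition that $j^k\alpha(x)\notin E$ for some $x\in B$ is open in $\alpha$. Let $g$ range over polynomial fields of degree at most $k$. The map $(x,g)\mapsto j^k(\alpha+g)(x)$, $x\in B$, is a diffeomorphism onto an open set. So $\alpha+g$ satisfies the condition for some arbitrarily small $g$. Baire's theorem gives the first claim. In the random case, Fubini's theorem shows that $\{x:j^k\alpha(x)\in E\}$ is almost surely a null set.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\alpha$ be generic, and let $u$ be a smooth solution of \eqref{eq:gen} on an open set $U\subseteq\R\times D$. Suppose that
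\[
\G\big(\jet u(t,x);\Gamma(x)\big)=0\quad\text{on }U,
\]
where $\G\in\FF$ and $\Gamma$ is any smooth vector-valued function of $x$. Then, at each point where $F''(u)u_t\ne0$, the function $y\mapsto\G(y;\Gamma(x))$ vanishes to infinite order at $y=\jet u(t,x)$.
\end{theorem}

\begin{proof}
By continuity it is enough to prove the conclusion on a dense subset of $\{F''(u)u_t\ne0\}$. We may therefore assume that $F''(u)u_t\neq0$ on $U$, and prove it at one point of $U$.

\emph{The field.} Let $\mathcal R$ be the smallest set of smooth functions on $U$ that contains $u$ and the components of $x$, $\alpha$ and $\Gamma$, and is closed under differentiation and under those compositions with members of $\FF$ that are defined on $U$. It is a countable ring. By Baire's theorem there is a point $(t_0,x_0)\in U$ that lies on the boundary of the zero set of no element of $\mathcal R$, and for which no $j^k\alpha(x_0)$ lies in an exceptional set.

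An element of $\mathcal R$ that vanishes at this point vanishes nearby, and so do its derivatives. Hence $\partial_t,\partial_1,\dots,\partial_d$ induce derivations on the ring of values at $(t_0,x_0)$, and on its field of fractions $K\subset\R$. We identify elements of $\mathcal R$ with their values.

\emph{The differentials.} Let $\Omega$ be the $K$-vector space generated by symbols $\dd w$, $w\in K$, subject to the sum and product rules, to $\dd x_i=0$, and to the vanishing of
\[
\rho_f(w)=\dd(f(w))-\sum_lf_l(w)\,\dd w_l .
\]
Here $f\in\FF$, the $f_l$ are its partial derivatives, and $w$ is any tuple in $\mathcal R$ for which $f(w)$ is defined. Each derivation acts on K\"ahler differentials by $\partial(a\,\dd b)=(\partial a)\dd b+a\,\dd(\partial b)$ \cite{Joh}. We have $\partial\,\dd x_i=0$ and $\partial\rho_f(w)=\sum_l(\partial w_l)\rho_{f_l}(w)$. So these actions descend to $\Omega$.

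Property (H1) holds by construction. The span of $\dd K_0$ and the $\partial^\mu\dd u$ is stable under each $\partial_i$, and under $\partial_t$ by \eqref{eq:gen}. It therefore contains $\dd\mathcal R$, which proves (H3).

Suppose that (H2) fails, with a relation among derivatives of order at most $k$. That relation follows from finitely many defining relations of $\Omega$. Apart from $\dd x_i=0$, each of these is the differential of an $\FF$-equation satisfied by real numbers in $K$. List the numbers involved as $w\in\R^N$, starting with the coordinates of $j^k\alpha(x_0)$. Add the equation $w_i=w_l$ for each repetition in the list. The gradients of all these equations at $w$ then span a nonzero covector supported on the first $N_k$ coordinates. Discard equations until the gradients are independent, keeping their span. The covector annihilates the tangent space at $w$ of the resulting manifold $Y$. Hence $j^k\alpha(x_0)$ is a critical value of the projection of $Y$, contrary to the choice of $x_0$. This proves (H2).

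\emph{Conclusion.} The components of $\Gamma$ lie in $K_0$. Applying $\dd$ to the given relation yields
\[
\sum_\mu\G_{y_\mu}(\jet u;\Gamma)\,\partial^\mu\dd u\in K\,\dd K_0 .
\]
By Theorem \ref{thm:alg}, each $\G_{y_\mu}(\jet u;\Gamma)$ is zero in $K$. Since $\G_{y_\mu}\in\FF$, the argument can be repeated. All $y$-derivatives of $\G$ therefore vanish at the chosen point.
\end{proof}

\subsection{Advection-diffusion equation}

We now obtain the main uniqueness result. We use the following unique continuation property \cite{SS}. Let $w$ be a smooth solution on $(0,T)\times D$ of a linear second-order parabolic equation with smooth coefficients. If $w$ vanishes on $(0,T)\times B$ for a ball $B\subset D$, then $w\equiv0$.

\begin{theorem}\label{thm:main}
Let $d\ge1$, let $F$ be nowhere affine, let $\kappa>0$ be smooth, and let $\alpha$ be generic. For every smooth solution $u$ of \eqref{eq:ad} on $(0,T)\times D$, the following hold.
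\begin{itemize}
\item[(i)] $u$ determines $(\alpha,\kappa)$ if and only if $u$ is not steady.
\item[(ii)] If $u$ is not steady, then for each prescribed dictionary the functions $t\mapsto\theta_i(\jet u(t,x))$ are linearly independent for all $x$ in an open dense subset of $D$. In particular, at most one continuous $\Gamma$ satisfies \eqref{eq:dict}.
\item[(iii)] If $u$ is not steady, then it is not a finite sum of smooth separable functions $f_i(t)g_i(x)$ on $(0,T)\times B$ for any ball $B\subset D$.
\end{itemize}
\end{theorem}

\begin{proof}
We start with (ii). Independence is an open condition on $x$. Suppose that it fails throughout a ball $B$. The function $w=u_t$ solves the linear parabolic equation $w_t=Lw$ and is not identically zero. Hence $u_t\ne0$ somewhere in $(0,T)\times B$. Near such a point $u$ takes an interval of values. Since $F$ is nowhere affine, there are a compact interval $I\subset(0,T)$ and a ball $B'\subseteq B$ with $F''(u)u_t\neq0$ on $I\times B'$.

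The Gram matrix with entries $\int_I\theta_i(\jet u)\theta_l(\jet u)\,dt$ is smooth and singular on $B'$. On a smaller ball it has constant rank, and hence a smooth unit null vector $\beta(x)$. There $\sum_i\beta_i(x)\theta_i(\jet u)=0$ for $t\in I$. By Theorem \ref{thm:general}, the Taylor series of $\sum_i\beta_i(x)\theta_i$ at $\jet u(t,x)$ vanishes. This contradicts the definition of a dictionary, and proves (ii).

For (i), a steady solution also solves \eqref{eq:ad} with $(2\alpha,2\kappa)$. Conversely, for any $C^1$ pair, equation \eqref{eq:ad} has the form \eqref{eq:dict} with the dictionary \eqref{eq:special}. Its coefficients are continuous and include $-\alpha_j$ and $\kappa$. So (ii) gives uniqueness.

For (iii), a sum of $r$ separable functions would make $u,\partial_1u,\dots,\partial_1^ru$ linearly dependent as functions of $t$ at each $x\in B$. This contradicts (ii).
\end{proof}

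\begin{remark}
Genericity passes to subdomains. Theorem \ref{thm:main} therefore applies to an arbitrarily small space-time observation window, and determines the coefficients in that window. Theorem \ref{thm:general} also covers models $u_t=N(\jet u;\Gamma(x))$ that depend nonlinearly on smooth unknown functions. To see this, include in $\FF$ the difference of the two expressions for $u_t$, with all their coefficients as parameters. If $F$ is analytic and $N$ is analytic in $y$, then the two expressions coincide identically in $y$ at every $x$ where $F''(u)u_t\ne0$ for some $t$.
\end{remark}

\section{Stability and Numerical Methods}\label{sec:num}

In this section $F$ is a polynomial of degree at least two, $D$ is a bounded Lipschitz domain, and $U=(0,T)\times D$. The dictionary consists of distinct monomials and includes all those that occur in \eqref{eq:ad}. Thus \eqref{eq:ad} has the form \eqref{eq:dict}, with a vector $\Gamma$ whose entries include $\kappa$ and nonzero constant multiples of the $\alpha_j$. For a function $v$ and trial coefficients $\widetilde\Gamma(x)$, the residual is
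\[
r(v,\widetilde\Gamma)=v_t-\sum_i\widetilde\gamma_i\,\theta_i(\jet v).
\]

\subsection{Stability estimate}

Let $\mathcal P$ be the real polynomial ring in indeterminates $\alpha_j,\kappa,\beta_i,u$ and all their spatial derivatives. Let $\partial_t$ be the derivation of $\mathcal P$ that commutes with the $\partial_i$, annihilates $\alpha_j,\kappa,\beta_i$, and acts on $u$ by \eqref{eq:ad}. Let $\mathcal I$ be the ideal generated by $\rho=\sum_i\beta_i\theta_i(\jet u)$ and all its derivatives in $t$ and $x$.

We use a standard fact \cite{Kol}. In a differential ring containing $\mathbb Q$, a differential ideal that is disjoint from a multiplicative set lies in a prime differential ideal disjoint from that set.

\begin{lemma}\label{lem:null}
There is a nonzero polynomial $\Pi$ in $\alpha,\kappa$ and their derivatives such that, for all $\mu$ and $i$, some power of $(\partial^\mu\Pi)\,u_t\,\beta_i$ lies in $\mathcal I$.
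\end{lemma}

\begin{proof}
Fix $i$. Consider the multiplicative set of products $\Pi\,(u_t\beta_i)^k$, where $k\ge0$ and $\Pi$ is a nonzero polynomial in $\alpha,\kappa$ and their derivatives. Suppose that $\mathcal I$ is disjoint from it. Take a prime differential ideal $\mathfrak p\supseteq\mathcal I$ that is also disjoint from it, and let $K$ be the field of fractions of $\mathcal P/\mathfrak p$.

In $K$, the derivatives of $\alpha$ and $\kappa$ are algebraically independent over $\R$, and $u_t\beta_i\ne0$. In particular $u$ is transcendental over $K_0$, so \eqref{eq:nd} holds. Let $\Omega$ be the space of K\"ahler differentials of $K$ over the field generated by $\R$ and the $\partial^\mu\kappa$. Then (H1) and (H3) hold. So does (H2), because algebraically independent elements have independent differentials in characteristic zero.

The equation $\rho=0$ is a nontrivial polynomial relation among the $\partial^\mu u$ over $K_0$. Choose such a relation of least total degree. Its partial derivatives do not all vanish at $\jet u$, so applying $\dd$ contradicts Theorem \ref{thm:alg}.

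Hence $\Pi_i(u_t\beta_i)^{k_i}\in\mathcal I$ for some $\Pi_i\ne0$ and $k_i\ge0$. Put $\Pi=\Pi_1\cdots\Pi_P$. A prime differential ideal containing $\mathcal I$ contains $u_t\beta_i$ or $\Pi$. In either case it contains $(\partial^\mu\Pi)u_t\beta_i$. The standard fact, applied to the powers of this element, completes the proof.
\end{proof}

Let $\mathcal O$ be the set of pairs $(\alpha,\kappa)$, smooth on $\overline D$ with $\kappa>0$, for which the function $\Pi(\alpha,\kappa)$ vanishes to infinite order at no point of $\overline D$. It contains every pair that is analytic on $\overline D$ and does not solve the single equation $\Pi=0$.

\begin{theorem}\label{thm:stab}
The set $\mathcal O$ is open and dense in the $C^\infty(\overline D)$ topology among pairs with $\kappa>0$. For each $(\alpha,\kappa)\in\mathcal O$ there are an integer $s$ and an exponent $\vartheta>0$ with the following property. For every $M$ there is a constant $c$ such that
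\begin{equation}\label{eq:stab}
|u_t(t,x)|\;|\widetilde\Gamma(x)-\Gamma(x)|\le c\,\Big(\|v-u\|_{L^2(U)}+\|r(v,\widetilde\Gamma)\|_{L^2(U)}\Big)^{\vartheta}\qquad\text{on }U,
\end{equation}
whenever $u$ solves \eqref{eq:ad} and the functions $u$, $v$ and $\widetilde\Gamma$ are smooth with $C^s$ norms at most $M$.
\end{theorem}

\begin{proof}
By compactness, a pair lies in $\mathcal O$ exactly when finitely many of the functions $\partial^\mu\Pi(\alpha,\kappa)$ have no common zero in $\overline D$. This condition is open. It holds for polynomial pairs with $\Pi(\alpha,\kappa)\not\equiv0$, and these are dense.

Fix a pair in $\mathcal O$ and such a finite set of indices $\mu$. For these $\mu$ and all $i$, Lemma \ref{lem:null} gives a common $n$ and identities
\[
\big((\partial^\mu\Pi)\,u_t\,\beta_i\big)^n=\sum_{l+|\lambda|\le n}A_{\mu il\lambda}\,\partial_t^l\partial^\lambda\rho,\qquad A_{\mu il\lambda}\in\mathcal P .
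\]
Substitute the actual functions, with $\beta=\widetilde\Gamma-\Gamma$. This substitution commutes with all the derivations, because $u$ solves \eqref{eq:ad}. If $s$ is large, then the $A_{\mu il\lambda}$ are bounded in terms of $M$. Therefore
\begin{equation}\label{eq:point}
|u_t|^n|\beta|^n\le c\,\|\rho\|_{C^n(U)} .
\end{equation}

Let $k\geq2$ be the highest order of derivative in the dictionary. We have
\[
\rho=\sum_i\widetilde\gamma_i\big(\theta_i(\jet u)-\theta_i(\jet v)\big)+(v-u)_t-r(v,\widetilde\Gamma),
\]
so $\|\rho\|_{C^n}\le c\|v-u\|_{C^{n+k}}+\|r\|_{C^n}$. For an integer $l>n+k+(d+1)/2$, Sobolev embedding and interpolation give
\begin{equation}\label{eq:interp}
\|w\|_{C^{n+k}}\le c\,\|w\|_{L^2}^{1/2}\|w\|_{H^{2l}}^{1/2}.
\end{equation}
Take $s\ge2l+k$, and apply \eqref{eq:interp} to $v-u$ and to $r$. Together with \eqref{eq:point}, this proves \eqref{eq:stab} with $\vartheta=1/(2n)$.
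\end{proof}

If $v$ solves the competing equation exactly, then $r=0$, and \eqref{eq:stab} is a H\"older estimate for the coefficients in terms of the $L^2$ distance between the two solutions. The constants are the same for all solutions that obey the bound $M$.

\subsection{Galerkin and collocation methods}

The algorithms of \cite{CWX} filter the data and then minimize a discrete version of the $L^2$ norm of the residual. We describe the discretization by a seminorm $|\cdot|_h$ such that
\begin{equation}\label{eq:semi}
\big|\,|w|_h-\|w\|_{L^2(U)}\big|\le h\,\|w\|_{C^1(U)} .
\end{equation}
Collocation with cell volumes as weights satisfies \eqref{eq:semi}, with $h$ proportional to the mesh size. The Galerkin method with polynomial test functions of degree $N$, and with time steps as weights, satisfies it with $h=O(\Delta t+1/N)$. We add one constraint that is absent from \cite{CWX}: the trial coefficients must obey the smoothness bound.

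\begin{corollary}
In the setting of Theorem \ref{thm:stab}, let the filtered data $v$ satisfy $\|v-u\|_{L^2}\le\varepsilon\le1$. Let $\mathcal V$ be a set of smooth trial coefficients, bounded by $M$ in $C^s$, that contains some $\Gamma_h$ with $\|\Gamma_h-\Gamma\|_{L^2}\le h$. If $\widetilde\Gamma$ minimizes $|r(v,\cdot)|_h$ over $\mathcal V$, then
\[
|u_t|\,|\widetilde\Gamma-\Gamma|\le c\,(\varepsilon^{1/2}+h)^\vartheta\qquad\text{on }U .
\]
\end{corollary}

\begin{proof}
Since $r(u,\Gamma)=0$, inequality \eqref{eq:interp} gives $\|r(v,\Gamma_h)\|_{L^2}\le c(\varepsilon^{1/2}+h)$. All residuals are bounded in $C^1$. By \eqref{eq:semi} and minimality,
\[
\|r(v,\widetilde\Gamma)\|_{L^2}\le|r(v,\Gamma_h)|_h+ch\le c(\varepsilon^{1/2}+h).
\]
Now apply \eqref{eq:stab}.
\end{proof}

\section{Examples}\label{sec:ex}

The first example gives explicit equations to which the stability estimate applies. The others show that unsteadiness is no longer sufficient when nonlinearity, genericity or diffusion is removed. We write $e_j$ for the coordinate vectors.

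\subsection{Example 1: Burgers, KdV and Kuramoto--Sivashinsky equations}

Consider $u_t+(\alpha u^2/2)_x=\A u$ on $D=(1,2)$, where $\A$ is $\partial_x^2$, $-\partial_x^3$ or $-\partial_x^2-\partial_x^4$. The proofs in Section \ref{sec:num} apply with the indeterminate $\kappa$ omitted, by cases (C2) and (C3) of Theorem \ref{thm:alg}. The polynomial $\Pi$ then involves only $\alpha$ and its derivatives. Let $\alpha$ be Euler's gamma function. By H\"older's theorem it satisfies no algebraic differential equation \cite{Hol}, so $\Pi(\alpha)$ is a nonzero analytic function. Hence \eqref{eq:stab} holds for every monomial dictionary that contains the true terms.

\subsection{Example 2: Linear flux}

Let $F(u)=u$, with any smooth $\alpha$ and $\kappa>0$. On a small ball there is a positive solution of $\nabla\cdot(\kappa\nabla\phi-\alpha\phi)=-\phi$. The function $u=e^{-t}\phi$ is unsteady. It solves \eqref{eq:ad} with velocity $\alpha$ and also with velocity $\alpha+e_1/\phi$.

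\subsection{Example 3: Non-generic velocity}

Let $d\ge2$, let $\alpha$ and $\kappa$ be constant, and let $u=u(t,x_1)$ be an unsteady solution. For any flux, adding a field $\beta(x_1)e_2$ to $\alpha$ leaves $u$ a solution.

\subsection{Example 4: No diffusion}

Let $\kappa=0$ and $F(u)=u^2/2$. Near any point where $\alpha\ne0$, the method of characteristics gives a positive solution of $\nabla\cdot(\alpha\phi^2/2)=\phi$. Then $u=\phi/(1+t)$ solves the equation with velocity $\alpha$ and also with velocity $\alpha+e_1/\phi^2$.

\section{Conclusion}

For advection-diffusion equations with a nonlinear flux and a generic velocity, steady states are the only solutions from which the unknown processes cannot be recovered. This holds in every dimension, and it persists when the form of the equation is sought in a larger dictionary. For polynomial flux and an open dense set of coefficients, the recovery is H\"older stable and residual minimization under a smoothness bound converges. The proof does not give explicit values of $s$ and $\vartheta$, or an explicit polynomial $\Pi$. It also does not treat systems, or velocities that are generic only among divergence-free fields.

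\end{document}
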